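\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\Var}{Var}

\title{Prime Factors Decide Which High Frequencies\\ Gradient Methods Can Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a periodic function $\psi$ of small total variation and a random frequency $a\le A$, gradient methods cannot learn the wave $\psi(ax)$, because the gradient barely depends on $a$. We ask whether a well-chosen waveform $\psi$ can remove this obstacle.

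The answer is arithmetic. Over bounded waveforms of total variation $V=\exp(A^{1/u})$, the largest normalized variance of the gradient tends to Dickman's function $\rho(u)$. For the best waveform, the cost of recovering $a$ is essentially the product of $1+\ell\log\ell/\log V$ over the prime factors $\ell$ of $a$. This gives the exact limiting fraction of frequencies that can be recovered within each budget $A^{\alpha}$. When $\log V=(\log A)^k$ with $k>1$, a typical frequency costs $A\exp(-(k-\frac12+o(1))(\log\log A)^2)$.

Multiplication modulo a prime $p$ behaves differently. There the optimal cost is $p/V$ up to logarithmic factors, so exponentially less variation suffices to make learning easy.
\end{abstract}

\noindent\textbf{Keywords:} high-frequency periodic functions, modular multiplication, barren plateau, statistical query, smooth numbers, resonance method

\section{Introduction}
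A gradient method sees its target only through the gradients of the loss. If almost all targets in a class produce nearly the same gradient, a small error in the gradient erases the difference between them. This situation is called a barren plateau. It occurs for parities~\cite{SSS} and for periodic functions of a hidden direction in high dimension~\cite{Shamir}, and it is closely related to lower bounds in the Statistical Query (SQ) model~\cite{Kearns,BFJKMR}.

Takhanov, Tezekbayev, Pak, Bolatov and Assylbekov~\cite{TTPBA} found a barren plateau in dimension one. For the waves $\psi(ax)$, where $\psi$ is 1-periodic and $a$ is a random integer below $A$, they bounded the normalized variance of the gradient by $\|\psi\|_{BV}^2A^{-1/2}$ times a power of $\log A$. They proved similar bounds for the bits of $ax\bmod p$, and suggested that the real and the modular results belong to one theory.

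Their bound loses its force once the waveform $\psi$ oscillates about $A^{1/4}$ times. Is that a limitation of the proof, or \emph{can a suitable waveform make high frequencies learnable?} Modulo $p$ the waveform certainly matters. If it is the Legendre symbol, all targets coincide up to sign. On the circle there is no such example: an identity $\psi(2x)=\pm\psi(x)$ forces a square-integrable $\psi$ to be constant. One can only hope for approximate invariance under dilations, and the problem is to find out how much of it a given total variation can buy.

We solve this problem with matching upper and lower bounds. Roughly speaking, total variation $V$ makes the prime factors of $a$ below $\log V$ free for the learner, and reduces the cost of every larger prime factor by a factor of about $\log V$. No waveform does substantially better.

Section~\ref{overview} describes the results. Section~\ref{real} treats the real line and Section~\ref{modular} treats $p$-periodic functions on $\Z$. Section~\ref{applications} derives limit laws for the cost of learning, and an optimal decay rate for waveforms that do not depend on $A$.

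\subsection{Related Work}
Our setting is that of~\cite{TTPBA}. Later work relates the variance of the gradient to almost pairwise independence~\cite{T25}, studies the computational hardness of learning from modular bits~\cite{T26}, and proves lower bounds for standard SGD on periodic targets in high dimension~\cite{BS}. We are not aware of work that optimizes learnability over the waveform.

The strongest earlier variance bounds follow from the theory of GCD sums. Hilberdink's bound~\cite{Hil} on the norm of the matrix $[\gcd(a,b)^2/ab]$, extended to arbitrary sets of frequencies by Lewko and Radziwi\l\l~\cite{LR}, gives $\mathcal O(V^2(\log\log A)^2/A)$. The estimates in~\cite{ABSW} for more slowly decaying Fourier coefficients give $V^{1+\varepsilon}A^{-1+o(1)}$ for bounded waveforms. Both are trivial for $V\ge A$, whereas we show that the variance tends to zero as long as $V=\exp(A^{o(1)})$. Our upper bounds are elementary divisor estimates, in the spirit of the convergence criteria of Koksma and of Berkes and Weber (see~\cite{BW}).

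Functions that are almost invariant under many dilations underlie the counterexamples to Khinchin's equidistribution conjecture~\cite{Mar,Bou,QW,BW}. In particular, that some waveform has no plateau when $V$ is unrestricted is implicit in that literature. Bourgain~\cite{Bou} already combines frequencies built from small primes with Gaussian averaging. What is new here is the sharp dependence on $V$, the cost of an individual frequency, and a learner that attains this cost.

Our construction borrows multiplicative weights from the resonance method~\cite{Sound,Hil}, Gaussian sign rounding as used in~\cite{GW}, and the doubling of phases from Kitaev's phase estimation~\cite{Kit}. Integers without prime factors above a logarithmic threshold play a similar role in the work of Granville and Soundararajan on large character sums~\cite{GS}.

In the modular case our upper bound is a form of the P\'olya--Vinogradov argument; see~\cite{Shao} for other bounds on character sums over unions of intervals. Targets defined by a multiplicative character, with no restriction on their variation, appear in~\cite{LAT}.

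\subsection{Notation}
We write $[A]=\{1,\dots,A\}$, $e(x)=e^{2\pi{\rm i}x}$ and $x_+=\max(x,0)$. Uniform sampling from $S$ is denoted by $a\sim S$. The relation $f\ll g$ means $|f|\le Cg$, where $C$ is absolute except in Section~\ref{applications}, where it may depend on the fixed data. The numbers $A$ and $p$ are always sufficiently large.

On $L_2([0,1])$ we use $\langle f,g\rangle=\int_0^1fg$, the associated norm $\|\cdot\|$, and the Fourier coefficients $\widehat f(m)=\int_0^1f(x)e(-mx)\,dx$. For $g=(g_1,\dots,g_s)$ we put $\|g\|^2=\sum_i\|g_i\|^2$ and regard $\langle g,f\rangle$ as a vector in Euclidean space. The total variation of $\psi$ on $[0,1]$ is $\|\psi\|_{BV}$, and its mean is $\bar\psi$.

The letter $\ell$ denotes a prime. The function $\pi(y)$ counts the primes up to $y$, $\varphi$ is Euler's function, and $\Omega(a)$ counts the prime factors of $a$ with multiplicity. An integer is $y$-smooth if all its prime factors are at most $y$, and $\Psi(A,y)$ counts such integers in $[A]$. Dickman's function is the continuous function with $\rho=1$ on $[0,1]$ and $u\rho'(u)=-\rho(u-1)$ for $u>1$. We use the estimates of Chebyshev and Mertens and the bound $n/\varphi(n)\ll\log\log(3n)$ freely; see~\cite{Ten}.

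\section{Main results}\label{overview}
A \emph{waveform} is a measurable 1-periodic function $\psi:\R\to[-1,1]$. Let $\cW_V$ be the set of waveforms with $\|\psi\|_{BV}\le V$. The target is $h_a(x)=\psi(ax)$ with $a\sim[A]$. For a model $\eta(\mathbf w,x)$ with $g=\nabla_{\mathbf w}\eta$, the square loss has gradient
$$
\nabla_{\mathbf w}\|\eta-h_a\|^2=2\langle g,\eta\rangle-2\langle g,h_a\rangle .
$$
Its variance over $a$, summed over coordinates, is at most $4\|g\|^2\cG_A(\psi)$, where
$$
\cG_A(\psi)=\sup_{\|g\|\le1}\Var_{a\sim[A]}\langle g,h_a\rangle .
$$
Linear models show that this constant is optimal. Put $\cG(A,V)=\sup_{\psi\in\cW_V}\cG_A(\psi)$. Our first result (Theorem~\ref{dickman}) is that, with $u=\log A/\log\log(AV)$,
\begin{equation}\label{res1}
\cG(A,V)=\rho(u)+o(1)\ \text{ for bounded }u,\qquad \cG(A,V)=u^{-(1+o(1))u}\ \text{ as }u\to\infty .
\end{equation}

\begin{remark}
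For bounded $u$, the extremal waveform is $\pm1$-valued, and ordinary gradient descent makes use of it. Take the model $\eta(w,x)=w\psi(x)$. One step of size $\frac12$ reduces the loss to $1-\langle\psi,h_a\rangle^2$, and our proof shows that this is $o(1)$ for a fraction $\rho(u)-o(1)$ of the frequencies.
\end{remark}

To describe the remaining frequencies we count queries. A \emph{learner} knows $\psi$ and adaptively submits $T\ge1$ functions $g$, possibly vector-valued, with $\|g\|\le1$. For each it receives a vector within distance $\tau<1$ of $\langle g,h_a\rangle$. This includes methods that use approximate gradients of the square loss, with error measured relative to $\|g\|$. If $\psi$ is $\pm1$-valued, it includes all SQ algorithms, since every query has the form $g_0(x)+yg_1(x)$.

The \emph{budget} of the learner is $T/\tau^2$. It \emph{recovers} $a$ if it outputs $a$ for all admissible answers. Let $\cP(A,V,B)$ be the largest fraction of $[A]$ that is recovered, over all $\psi\in\cW_V$ and all learners with budget at most $B$.

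Define the \emph{cost} $c_L$ to be the completely multiplicative function with
\begin{equation}\label{cost}
c_L(\ell)=1+\frac{\ell\log\ell}{L}.
\end{equation}
Our key result (Theorem~\ref{key}) states that for $L=\log V\ge30\log A$ and $1\le D\le A^2$,
\begin{equation}\label{res2}
\begin{split}
\cP(A,V,B)&\le\Pr[c_L(a)\le D]+\mathcal O\Big(\frac{B\log L}{D}\Big),\\
\cP(A,V,CD\log^2A)&\ge\Pr[c_{L/K}(a)\le D],
\end{split}
\end{equation}
where $K=(16+o(1))\log\log A$ and $C$ is a constant. One waveform and one list of $\mathcal O(\log A)$ queries give the second inequality for all $D$.

The two bounds are close enough to give exact limits. If $\log V=A^{1/u}$ with $u>1$ fixed, then for $0<\alpha\le1$,
\begin{equation}\label{res3}
\cP(A,V,A^\alpha)\longrightarrow\Pr\Big[\sum_{i\ge1}\Big(X_i-\frac1u\Big)_+\le\alpha\Big],
\end{equation}
where $X_1\ge X_2\ge\cdots$ has the Poisson--Dirichlet law with parameter~1 (Corollary~\ref{pd}). If $\log V=(\log A)^k$ with $k>1$ fixed, then $\cP(A,V,B)$ passes from 0 to 1 at
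\begin{equation}\label{res4}
B=A\exp\big(-(k-\tfrac12+o(1))(\log\log A)^2\big)
\end{equation}
(Corollary~\ref{polylog}).

\begin{remark}
For rough waveforms the variance greatly understates the difficulty of learning. In the setting of~\eqref{res4} it can be $A^{-1/k+o(1)}$, so the usual argument through Chebyshev's inequality excludes only budgets below $A^{1/k-o(1)}$. The budget actually required is $A^{1-o(1)}$. In the setting of~\eqref{res3} the variance can stay bounded away from zero. Nevertheless, with any budget $A^{o(1)}$, at least a fraction $1-\rho(u)-o(1)$ of the frequencies is not recovered.
\end{remark}

Finally, consider the targets $t(ax\bmod p)$, where $t:\Z_p\to[-1,1]$ has variation at most $V$. Theorem~\ref{discrete} shows that, up to powers of $\log p$, the largest variance is $V/p$ and the optimal budget is $p/V$.

\begin{remark}
The analogy between the real and the modular problem therefore depends on the waveform being simple. Recovering almost every frequency with a subpolynomial budget requires $V\ge\exp(A^{1-o(1)})$ on the real line. Modulo $p$, variation $V=p^{1-o(1)}$ is enough.
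\end{remark}

\section{Rough waves on the real line}\label{real}
\begin{theorem}\label{dickman}
Let $A\to\infty$, let $V=V(A)\ge4$, and put $u=\log A/\log\log(AV)$.
\begin{itemize}
\item[(i)] If $u\to u_0\in[0,\infty)$, then $\cG(A,V)\to\rho(u_0)$.
\item[(ii)] If $u\to\infty$, then $\cG(A,V)=u^{-(1+o(1))u}$.
\end{itemize}
\end{theorem}

We use two classical facts about smooth numbers~\cite{Ten,CEP}. With $v=\log A/\log y$ and $A\to\infty$,
\begin{equation}\label{smooth}
\frac{\Psi(A,y)}A\to\rho(v_0)\ \text{ if }v\to v_0<\infty,\qquad
\frac{\Psi(A,y)}A=v^{-(1+o(1))v}\ \text{ if }v\to\infty,\ y\ge\log A .
\end{equation}
The second is usually stated for $y\ge(\log A)^{1+\varepsilon}$. If $y=(\log A)^{1+o(1)}$, then monotonicity in $y$ shows that both sides are $A^{-1+o(1)}$, so it holds as written.

The upper bounds rest on the following lemma.

\begin{lemma}\label{divisor}
Let $f\in L_2([0,1])$ have Fourier support in $0<|m|\le N$, and let $w:[A]\to[0,\infty)$. Then
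\begin{equation}\label{weighted}
\sum_{a\in[A]}w(a)\|\langle g,f(a\,\cdot)\rangle\|^2\le\|f\|^2\|g\|^2\max_{1\le n\le AN}\sum_{a\in[A],\ a\mid n}w(a).
\end{equation}
For $w=1$ the maximum is at most $\Psi(A,C_0\log(AN))$, where $C_0\ge1$ is an absolute constant.
\end{lemma}
\begin{proof}
It suffices to treat scalar $g$. Parseval's identity and the Cauchy--Schwarz inequality give
$$
|\langle g,f(a\,\cdot)\rangle|^2\le\|f\|^2\sum_{0<|m|\le N}|\widehat g(am)|^2 .
$$
Multiply by $w(a)$, sum over $a$, and collect the terms with $am=\pm n$. This proves~\eqref{weighted}.

Suppose that $n\le AN$ has $k\ge1$ distinct prime factors, and let $p_1<\dots<p_k$ be the first $k$ primes. Replace the $i$th smallest prime factor of $n$ by $p_i$ in each divisor of $n$. This maps the divisors in $[A]$ injectively to $p_k$-smooth numbers in $[A]$. Since $p_1\cdots p_k\le n$, Chebyshev's estimate gives $p_k\le C_0\log n$.
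\end{proof}

If $\psi\in\cW_V$, then $|\widehat\psi(m)|\le V/(2\pi|m|)$, and hence $\sum_{|m|>N}|\widehat\psi(m)|^2\le V^2/N$ for $N\ge1$. We may therefore write
\begin{equation}\label{split}
\psi-\bar\psi=f+f_*,\qquad \widehat f\text{ supported in }0<|m|\le(AV)^2,\qquad \|f\|\le1,\qquad\|f_*\|\le1/A .
\end{equation}

For the constructions we assume, and put,
\begin{equation}\label{param}
V\ge A^{30},\qquad L=\log V,\qquad M=\lfloor AV^{1/8}\rfloor .
\end{equation}
The next lemma gives a sequence supported in $[M]$ that correlates with its own dilates in a prescribed way. The one after it turns such sequences into $\pm1$-valued waveforms.

\begin{lemma}\label{resonator}
Assume~\eqref{param} and let $0<\delta<1$. Let $r$ be completely multiplicative, with $0\le r(\ell)<1$ for all $\ell$ and $r(\ell)=0$ for $\ell>A$. Suppose that
\begin{equation}\label{energy}
\sum_\ell\frac{r(\ell)^2}{1-r(\ell)^2}\log\ell\le\frac{\delta L}8 .
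\end{equation}
Let $\beta$ be the restriction of $r$ to $[M]$, extended by zero and scaled so that $\sum_m\beta(m)^2=1$. Then
$$
\gamma(a):=\sum_m\beta(m)\beta(am)\ge(1-\delta)r(a)\qquad\text{for all }a\in[A].
$$
\end{lemma}
\begin{proof}
Let $Y$ be a random positive integer with $\Pr[Y=m]$ proportional to $r(m)^2$. The exponent of $\ell$ in $Y$ is geometric with mean $r(\ell)^2/(1-r(\ell)^2)$. Thus $\E\log Y$ is the left side of~\eqref{energy}, and Markov's inequality gives $\Pr[Y\le V^{1/8}]\ge1-\delta$. On this event $aY\le M$. Complete multiplicativity now yields
$$
\gamma(a)=r(a)\frac{\Pr[aY\le M]}{\Pr[Y\le M]}\ge(1-\delta)r(a).
$$
\end{proof}

\begin{lemma}\label{rounding}
Assume~\eqref{param} and let $0\le s<A$. Let $\bb_0,\dots,\bb_s:\mathbb N\to\R^d$ vanish outside $[M]$ and satisfy $\sum_m\|\bb_i(m)\|^2=1$. Then there are $\pm1$-valued $\psi_0,\dots,\psi_s\in\cW_V$ such that, for $0\le i\le s$ and $a\in[A]$,
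$$
\Big|\langle\psi_i,\psi_0(a\,\cdot)\rangle-\frac2\pi\arcsin\Big(\sum_m\bb_0(m)^\top\bb_i(am)\Big)\Big|\le A^{-2}.
$$
\end{lemma}
\begin{proof}
Divide $\R/\Z$ into $Q=16A^8M^2$ equal half-open cells, and attach an independent standard Gaussian vector in $\R^d$ to each. Let $\boldsymbol\xi(x)$ be the vector attached to the cell of $x$. Define
$$
F_i(x)=\sum_{m\in[M]}\bb_i(m)^\top\boldsymbol\xi(mx),\qquad\psi_i(x)=\operatorname{sign}F_i(x),
$$
with $\operatorname{sign}0=1$. The function $\boldsymbol\xi(mx)$ has at most $mQ$ jumps in a unit period. Therefore
$$
\|\psi_i\|_{BV}\le2M^2Q\le32A^{12}V^{1/2}\le V .
$$

Call a pair $(x,x')\in[0,1]^2$ good if the $2AM$ points $nx$ and $nx'$, $n\in[AM]$, lie in distinct cells. For a uniformly random pair, the difference of any two of these points is uniform modulo~1. The pairs that are not good thus have measure at most $\binom{2AM}2\cdot\frac2Q\le4A^2M^2/Q$.

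Fix $i$ and $a$, and put
$$
z=\sum_m\bb_0(m)^\top\bb_i(am),\qquad\Delta_{i,a}(x)=\psi_i(x)\psi_0(ax)-\frac2\pi\arcsin z .
$$
For a good pair, $F_i(x)$ and $F_0(ax)$ are jointly Gaussian with unit variances and covariance $z$. The product of the signs of two such variables has mean $\frac2\pi\arcsin z$ (Sheppard's formula), so $\E\Delta_{i,a}(x)=0$. Moreover, $\Delta_{i,a}(x)$ and $\Delta_{i,a}(x')$ depend on disjoint sets of cells, so their product has mean zero. For the other pairs we use $|\Delta_{i,a}|\le2$. There are at most $A^2$ choices of $(i,a)$, and hence
$$
\E\sum_{i,a}\Big(\int_0^1\Delta_{i,a}(x)\,dx\Big)^2\le A^2\cdot\frac{16A^2M^2}Q=A^{-4}.
$$
For some realization of $\boldsymbol\xi$ the sum is at most $A^{-4}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dickman}]
The variance of $\langle g,h_a\rangle$ is at most the second moment of $\langle g,h_a-\bar\psi\rangle$. By~\eqref{split}, Lemma~\ref{divisor} and Minkowski's inequality,
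$$
\cG(A,V)^{1/2}\le\Big(\frac{\Psi(A,3C_0\log(AV))}A\Big)^{1/2}+\frac1A .
$$
Together with~\eqref{smooth}, this gives both upper bounds.

If $V<A^{30}$, then $u^{-u}=A^{-1+o(1)}$, and $\psi(x)=g(x)=\cos2\pi x$ gives a variance of order $1/A$. So for the lower bounds we may assume~\eqref{param}.

Given $2\le y\le A$ and $\sigma>0$, let $r(m)=m^{-\sigma}$ if $m$ is $y$-smooth and $r(m)=0$ otherwise. Since $\ell^{2\sigma}-1\ge2\sigma\log\ell$, the left side of~\eqref{energy} is at most $\pi(y)/(2\sigma)$. As $\pi(y)\le2y/\log y$, condition~\eqref{energy} holds for the following choices:
\begin{align*}
&\text{in case (i):}&y&=\min(A,L/\log^4A),&\sigma&=1/\log^2A,&\delta&=4/\log A;\\
&\text{in case (ii):}&y&=L/16,&\sigma&=1/\log y,&\delta&=1/2 .
\end{align*}
Take $\beta$ and $\gamma$ from Lemma~\ref{resonator}, and put $\kappa(a)=\frac2\pi\arcsin\gamma(a)$.

Let $\epsilon$ be the completely multiplicative function whose values at primes are independent uniform signs. For each $a$, at most $\sqrt A$ numbers $a'\in[A]$ make $aa'$ a square. Hence
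$$
\E_\epsilon\Big(\frac1A\sum_{a\in[A]}\epsilon(a)\kappa(a)\Big)^2=\frac1{A^2}\sum_{\substack{a,a'\in[A]\\aa'\text{ a square}}}\kappa(a)\kappa(a')\le A^{-3/2}\sum_{a\in[A]}\kappa(a)^2 .
$$
Fix an $\epsilon$ for which the square is at most this bound. Lemma~\ref{rounding} with $s=0$, $d=1$ and $\bb_0=\epsilon\beta$ gives a $\pm1$-valued $\psi\in\cW_V$ with $|\langle\psi,h_a\rangle-\epsilon(a)\kappa(a)|\le A^{-2}$. Taking $g=\psi$, we obtain
$$
\cG_A(\psi)\ge\frac{1-A^{-1/2}}A\sum_{a\in[A]}\kappa(a)^2-\mathcal O(A^{-2}).
$$
Every $y$-smooth $a\in[A]$ has $\gamma(a)\ge(1-\delta)A^{-\sigma}$. In case (i) this gives $\kappa(a)=1-o(1)$, while $\log A/\log y\to\max(1,u_0)$. In case (ii) it gives $\kappa(a)\ge e^{-\mathcal O(u)}$, while $\log A/\log y=(1+o(1))u$. Both lower bounds now follow from~\eqref{smooth}.
\end{proof}

\subsection{A key theorem}
We now turn from the variance to the individual frequencies. Recall the cost $c_L$ from~\eqref{cost}.

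\begin{theorem}\label{key}
Let $V\ge A^{30}$ and $L=\log V$. Put $K=16\sum_{\ell\le A}1/\ell$ and $J=\lceil\log_2(A\log A)\rceil+1$.
\begin{itemize}
\item[(i)] For every $\psi\in\cW_V$ and every $g$,
\begin{equation}\label{bessel}
\sum_{a\in[A]}\frac{c_L(a)}a\,\|\langle g,h_a-\bar\psi\rangle\|^2\ll\|g\|^2\log L .
\end{equation}
Consequently, for every $D\ge1$, a learner with budget $B$ recovers $\mathcal O(AB\log L/D)$ frequencies with $c_L(a)>D$.
\item[(ii)] There are a $\pm1$-valued $\psi\in\cW_V$ and $2J$ fixed $\pm1$-valued queries with the following property. For every $D\in[1,A^2]$, the answers with tolerance $\tau=1/(20\sqrt{JD})$ suffice to recover every $a\in[A]$ with $c_{L/K}(a)\le D$. The budget is $800J^2D$.
\end{itemize}
In particular, the inequalities~\eqref{res2} hold.
\end{theorem}

Up to a factor $-2$, the answers in (ii) form a single approximate gradient: the one at $\mathbf w=0$ of the linear model whose features are the $2J$ queries.

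\begin{proof}[Proof of (i)]
Put $w(a)=c_L(a)/a$. For $\ell\le A$ we have $w(\ell)=\frac1\ell+\frac{\log\ell}L<1$ and
$$
1-w(\ell)\ge\Big(1-\frac1\ell\Big)\Big(1-\frac{2\log\ell}L\Big)\ge\Big(1-\frac1\ell\Big)\exp\Big(-\frac{4\log\ell}L\Big).
$$
It follows that, for $n\le A(AV)^2\le V^4$,
$$
\sum_{a\in[A],\ a\mid n}w(a)\le\prod_{\ell\mid n,\ \ell\le A}\frac1{1-w(\ell)}\le\frac n{\varphi(n)}\exp\Big(\frac{4\log n}L\Big)\ll\log L .
$$
Apply Lemma~\ref{divisor} to the function $f$ in~\eqref{split}. Since $w\le1$ on $[A]$, the corresponding sum for $f_*$ is at most $\|g\|^2/A$. This proves~\eqref{bessel}.

Now run the learner, answering every query $g$ by $\langle g,\bar\psi\rangle$. This produces queries $g^1,\dots,g^T$ and an output $a_0$. If $a\ne a_0$ is recovered, one of these answers must be inadmissible for $a$, so $\|\langle g^j,h_a-\bar\psi\rangle\|>\tau$ for some $j$. By~\eqref{bessel},
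$$
\sum_{a\text{ recovered}}w(a)\ll1+\frac{T\log L}{\tau^2}\ll B\log L .
$$
Each frequency with $c_L(a)>D$ contributes more than $D/A$ to this sum.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $r(m)=c_{L/K}(m)^{-1/2}$ if $m$ is $A$-smooth and $r(m)=0$ otherwise. Then
$$
\sum_\ell\frac{r(\ell)^2}{1-r(\ell)^2}\log\ell=\sum_{\ell\le A}\frac L{K\ell}=\frac L{16}.
$$
Lemma~\ref{resonator} with $\delta=\frac12$ gives a sequence $\beta$ with $\gamma(a)\ge\frac12c_{L/K}(a)^{-1/2}$ for all $a\in[A]$.

We encode $a$ in the phases of the completely multiplicative functions
$$
f_j(m)=e\Big(\frac{2^j\log m}{2\log A}\Big),\qquad0\le j<J .
$$
For distinct $a,a'\in[A]$, the number $\theta=|\log(a/a')|/(2\log A)$ lies between $1/(2A\log A)$ and $\frac12$. The least $j\ge0$ with $2^j\theta\ge\frac14$ satisfies $2^j\theta\le\frac12$, and so $j<J$. Thus
\begin{equation}\label{separate}
\text{for some }j<J\text{, the angle between }f_j(a)\text{ and }f_j(a')\text{ is at least }\pi/2 .
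\end{equation}

Identify $\mathbb C^J$, with standard basis $\mathbf e_0,\dots,\mathbf e_{J-1}$, with $\R^{2J}$. The real inner product is ${\rm Re}(\mathbf x^\dag\mathbf y)$. Apply Lemma~\ref{rounding} to the $2J+1$ sequences
$$
\bb_0(m)=\frac{\beta(m)}{\sqrt J}\sum_{j<J}f_j(m)\mathbf e_j,\qquad
\bb_{j,1}(m)=\beta(m)f_j(m)\mathbf e_j,\qquad
\bb_{j,2}(m)=-{\rm i}\,\bb_{j,1}(m).
$$
The waveform is $\psi=\psi_0$, and the queries are the functions $\psi_{j,1}$ and $\psi_{j,2}$. For these two queries, the arguments of $\arcsin$ in Lemma~\ref{rounding} are the real and imaginary parts of
$$
\zeta_j=J^{-1/2}\gamma(a)f_j(a).
$$

Given the answers $v_{j,1}$ and $v_{j,2}$, the learner computes $z_j=\sin(\frac\pi2v_{j,1})+{\rm i}\sin(\frac\pi2v_{j,2})$. Since $A^{-2}\le\tau$,
$$
|z_j-\zeta_j|\le\sqrt2\cdot\frac\pi2\cdot2\tau<5\tau .
$$
If $c_{L/K}(a)\le D$, then $|\zeta_j|\ge1/(2\sqrt{JD})=10\tau$. Hence the angle between $z_j$ and $f_j(a)$ is less than $\pi/6$ for every $j$. By~\eqref{separate}, no other element of $[A]$ has this property, so the learner can output $a$.
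\end{proof}

\begin{remark}
Part (i) also excludes weak approximation. If the learner outputs a function $h$ with $\|h\|\le1$, treat $h$ as one more query. The same bound then applies to the frequencies for which it guarantees $|\langle h,h_a-\bar\psi\rangle|>\tau$. Randomized learners are covered by fixing their random bits.
\end{remark}

\section{The case of $p$-periodic functions on $\Z$}\label{modular}
Let $p$ be prime, and let $\cT_V$ be the set of functions $t:\Z_p\to[-1,1]$ with $\sum_{x\in\Z_p}|t(x+1)-t(x)|\le V$. The targets are $\mathring h_a(x)=t(ax)$ with $a\sim\Z_p^*$, and now $\langle f,g\rangle=\E_{x\sim\Z_p^*}f(x)g(x)$. Define $\mathring\cG(p,V)$ and $\mathring\cP(p,V,B)$ as in Section~\ref{overview}, with $\cT_V$ in place of $\cW_V$.

\begin{theorem}\label{discrete}
For $8\le V\le p$ and $B\ge1$,
$$
\frac Vp\ll\mathring\cG(p,V)\ll\frac{V\log^2p}p,\qquad\mathring\cP(p,V,B)\ll\frac{BV\log^2p}p .
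$$
Moreover, there is a $t\in\cT_V$ for which every $a\in\Z_p^*$ is recovered with budget $\mathcal O(\frac pV\log^9p)$.
\end{theorem}

For a multiplicative character $\chi$ modulo $p$, extended by $\chi(0)=0$, put $\tilde t(\chi)=\langle\chi,t\rangle$. Then
\begin{equation}\label{eigen}
\langle\chi,\mathring h_a\rangle=\overline{\chi(a)}\,\tilde t(\chi).
\end{equation}
Let $\chi_0$ be the principal character. We first show that most characters correlate with some element of $\cT_V$.

\begin{lemma}\label{correlate}
Let $8\le V\le p$. There are numbers $R_\chi>0$ with $\sum_{\chi\ne\chi_0}R_\chi\le3p$, and functions $t_\chi\in\cT_V$, such that $|\tilde t_\chi(\chi)|\gg\sqrt{V/(pR_\chi)}$ for every $\chi\ne\chi_0$.
\end{lemma}
\begin{proof}
Let $H=\lceil2p/V\rceil$, so that $H\le\min(p/2,3p/V)$. Put
$$
S_\chi(x)=\sum_{k=1}^H\chi(x+k),\qquad R_\chi=\frac1{pH^2}\sum_{x\in\Z_p}|S_\chi(x)|^4 .
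$$
The polynomials $(x+k_1)(x+k_2)$ and $(x+k_3)(x+k_4)$ over $\Z_p$ coincide for at most $2H^2$ quadruples in $[H]^4$. For any other quadruple they agree in at most one point. By orthogonality of characters,
$$
\sum_\chi\sum_x|S_\chi(x)|^4\le(p-1)(H^4+2pH^2).
$$
By Jensen's inequality, $\chi_0$ contributes at least $pH^4(1-1/p)^4\ge(p-4)H^4$. The other characters therefore contribute at most $3H^4+2p^2H^2\le3p^2H^2$. This is the claimed bound on $\sum R_\chi$.

For $\chi\ne\chi_0$ and $k\ne k'$ we have $\sum_x\chi(x+k)\overline{\chi(x+k')}=-1$. So $\sum_x|S_\chi(x)|^2=H(p-H)\ge pH/2$, and H\"older's inequality gives
$$
\sum_x|S_\chi(x)|\ge\frac{(\sum_x|S_\chi(x)|^2)^{3/2}}{(\sum_x|S_\chi(x)|^4)^{1/2}}\gg p\sqrt{H/R_\chi}.
$$
Let $\phi$ be the sign of the real or the imaginary part of $S_\chi$, whichever has the larger sum of absolute values. Then $|\sum_x\phi(x)S_\chi(x)|\ge\frac12\sum_x|S_\chi(x)|$. Define $t_\chi(x)=\frac1H\sum_{k=1}^H\phi(x-k)$. Its increments are at most $2/H$ in absolute value, so $t_\chi\in\cT_V$. Finally,
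$$
|\tilde t_\chi(\chi)|=\frac1{(p-1)H}\Big|\sum_x\phi(x)S_\chi(x)\Big|\gg(HR_\chi)^{-1/2}\gg\sqrt{V/(pR_\chi)}.
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{discrete}]
Expand $g$ in characters and use~\eqref{eigen}. This shows that the largest variance for a given $t$ equals $\max_{\chi\ne\chi_0}|\tilde t(\chi)|^2$, and is attained at some $g=({\rm Re}\,\chi,{\rm Im}\,\chi)$. Some $\chi\ne\chi_0$ has $R_\chi\le4$, so Lemma~\ref{correlate} gives the lower bound on $\mathring\cG$.

For the upper bound, write $t(x)=\sum_{|m|<p/2}\widehat t(m)e(mx/p)$. Gauss sums have modulus $\sqrt p$, so $|\tilde t(\chi)|\ll p^{-1/2}\sum_{m\ne0}|\widehat t(m)|$ for $\chi\ne\chi_0$. Given $1\le N\le p/2$, let $k=\max(1,\lfloor p/(4N)\rfloor)$. If $N\le|m|<\min(2N,p/2)$, then $k|m|/p\in[\frac18,\frac12]$. By Parseval's identity,
$$
\sum_{N\le|m|<2N}|\widehat t(m)|^2\ll\frac1p\sum_x|t(x+k)-t(x)|^2\le\frac{2kV}p\le\frac{2V}N .
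$$
By Cauchy--Schwarz, each dyadic range contributes $\mathcal O(\sqrt V)$ to $\sum|\widehat t(m)|$. Hence $|\tilde t(\chi)|^2\ll V\log^2p/p$.

Next, answer each query $g$ by the mean of $\langle g,\mathring h_a\rangle$ over $a$. As in the proof of Theorem~\ref{key}(i), Chebyshev's inequality gives $\mathring\cP(p,V,B)\le\frac1{p-1}+B\,\mathring\cG(p,V)$.

It remains to construct a learner. Let $J=\lceil\log_2p\rceil$, and let $q\ll\log p$ be the least prime not dividing $p-1$. The character group has $\varphi(p-1)\gg p/\log\log p$ generators, and $\chi\mapsto\chi^q$ permutes them. At most $3p/\log^2p$ of them have $R_\chi>\log^2p$. By a union bound there is a generator $\chi$ such that every $\chi_j=\chi^{q^j}$, $0\le j<J$, has $R_{\chi_j}\le\log^2p$.

Let $U_j\sim[-1,1]$ be independent, and put $t=\frac1J\sum_jU_jt_{\chi_j}\in\cT_V$. Conditioning on all the variables except $U_j$, we find
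$$
\Pr\Big[|\tilde t(\chi_j)|<\frac{|\tilde t_{\chi_j}(\chi_j)|}{2J^2}\Big]\le\frac1{2J}.
$$
So some realization has $|\tilde t(\chi_j)|\gg\sqrt{V/p}\,\log^{-3}p$ for all $j$.

For $a\ne a'$, write $\chi(a/a')=e(\theta)$ with $1/p\le|\theta|\le\frac12$. The least $j\ge0$ with $q^j|\theta|\ge1/(2q)$ satisfies $q^j|\theta|\le\frac12$, and so $j<J$. For this $j$ we have $|\chi_j(a)-\chi_j(a')|\gg1/q$. By~\eqref{eigen}, the $J$ queries $({\rm Re}\,\chi_j,{\rm Im}\,\chi_j)$ determine $a$ when $\tau$ is a small constant multiple of $\sqrt{V/p}\,\log^{-4}p$. The budget is $J/\tau^2\ll\frac pV\log^9p$.
\end{proof}

\section{Applications of Theorems~\ref{dickman} and~\ref{key}}\label{applications}
\subsection{The fraction of learnable frequencies}
We use Billingsley's theorem~\cite{Bil}. List the prime factors of $a\sim[A]$ with multiplicity as $\ell_1\ge\ell_2\ge\cdots$, and continue the list with ones. For each fixed $n$, the vector $(\log\ell_i/\log A)_{i\le n}$ converges in law to the vector $(X_i)_{i\le n}$ of Poisson--Dirichlet coordinates. The limit has a density on $\R^n$.

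\begin{corollary}\label{pd}
Fix $u>1$ and $0<\alpha\le1$, and let $\log V=A^{1/u}$. Then~\eqref{res3} holds as $A\to\infty$.
\end{corollary}
\begin{proof}
Let $L'$ be either $L$ or $L/K$. The prime factors $\ell\le\sqrt L$ of $a$ contribute at most $K\log A/\sqrt L=o(1)$ to $\log c_{L'}(a)$. There are at most $2u$ other prime factors, and each contributes $(\log\ell-\log L)_++\mathcal O(\log\log A)$. Uniformly in $a\in[A]$, therefore,
$$
\frac{\log c_{L'}(a)}{\log A}=\sum_i\Big(\frac{\log\ell_i}{\log A}-\frac1u\Big)_++o(1).
$$
Only terms with $i\le u$ can be nonzero, so the right side converges in law to $\sum_i(X_i-1/u)_+$. If this sum equals $\alpha>0$, then $X_1+\dots+X_n=\alpha+n/u$ for some $1\le n\le u$, an event of probability zero. Now apply Theorem~\ref{key}(i) with $D=A^\alpha\log^2A$ and Theorem~\ref{key}(ii) with $D=A^\alpha/(800J^2)$.
\end{proof}

The limit in~\eqref{res3} tends to $\rho(u)$ as $\alpha\to0$, and equals 1 exactly when $\alpha\ge1-1/u$. For $1<u\le2$ and $\alpha\le1-1/u$, it equals $\Pr[X_1\le\alpha+1/u]=1+\log(\alpha+1/u)$.

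\subsection{Waveforms of polynomial precision}
A waveform that depends only on the first $N$ binary digits of $x$ has variation at most $2^{N+1}$. The negative half of the next result therefore covers every waveform that reads polynomially many digits, in terms of the bit length of $a$.

\begin{corollary}\label{polylog}
Fix $k>1$ and $\mu>0$. Let $\log V=(\log A)^k$ and $B=A\exp(-\mu(\log\log A)^2)$. Then $\cP(A,V,B)$ tends to 1 if $\mu<k-\frac12$, and to 0 if $\mu>k-\frac12$.
\end{corollary}
\begin{proof}
Put $\lambda=\log\log A$. The function $F(a)=\log(a/c_L(a))$ is completely additive, and for $\ell\le A$,
$$
0\le F(\ell)=-\log\Big(\frac1\ell+\frac{\log\ell}L\Big)\le\min(\log\ell,\,k\lambda+1).
$$
For $L<\ell\le A$ we have $F(\ell)=k\lambda-\log\log\ell+\mathcal O(1)$. Mertens' estimates and partial summation give
$$
E_1:=\sum_{\ell\le A}\frac{F(\ell)}\ell=\Big(k-\frac12\Big)\lambda^2+\mathcal O(\lambda\log\lambda),\qquad
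E_2:=\sum_{\ell^j\le A}\frac{F(\ell^j)^2}{\ell^j}\ll\lambda^3 .
$$
The Tur\'an--Kubilius inequality~\cite{Ten} states that $\E_{a\sim[A]}(F(a)-E_1)^2\ll E_2$. Hence, for all but $o(A)$ frequencies,
$$
c_L(a)=A\exp\big(-(k-\tfrac12+o(1))\lambda^2\big).
$$
The same is true of $c_{L/K}(a)$, because $c_L(a)\le c_{L/K}(a)\le K^{\Omega(a)}c_L(a)$ and $\Omega(a)\le2\lambda$ for all but $o(A)$ frequencies. Apply Theorem~\ref{key}(i) with $D=B\log^2L$ and Theorem~\ref{key}(ii) with $D=B/(800J^2)$.
\end{proof}

\subsection{A single waveform for all $A$}
Our extremal waveforms depend on $A$. For a fixed waveform, Theorem~\ref{dickman} determines how far the plateau persists when bounded variation is weakened to logarithmic regularity.

\begin{corollary}\label{fixed}
Fix $\nu>0$. If a waveform satisfies $\sum_{|m|>N}|\widehat\psi(m)|^2\ll(\log N)^{-2\nu}$ for $N\ge2$, then
$$
\cG_A(\psi)\le\exp\Big(-(2\sqrt\nu+o(1))\sqrt{\log A\log\log A}\Big).
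$$
For some such waveform, equality holds along an infinite sequence of values of $A$.
\end{corollary}
\begin{proof}
Put $\Lambda=\sqrt{\log A\log\log A}$ and $y=e^{z\Lambda}$. Uniformly for $\frac1{4\sqrt\nu}\le z\le\frac1{\sqrt\nu}$, \eqref{smooth} gives
$$
y^{-2\nu}\,\frac{\Psi(A,y)}A=\exp\Big(-\Big(2\nu z+\frac1{2z}+o(1)\Big)\Lambda\Big)\le e^{-(2\sqrt\nu+o(1))\Lambda}.
$$
The resulting upper bound holds for all $y\ge1$. For smaller $z$ it follows from the monotonicity of $\Psi$, and for larger $z$ from $\Psi\le A$.

The map $\psi\mapsto\cG_A(\psi)^{1/2}$ is a seminorm on $L_2([0,1])$, bounded by $\|\psi\|$. Split the Fourier series of $\psi-\bar\psi$ into the block $|m|\le A$, the blocks $A^{2^{j-1}}<|m|\le A^{2^j}$ for $1\le j\le\lceil\log_2A\rceil$, and a remainder of norm $\mathcal O(A^{-\nu})$. For $j\ge0$ the $j$th block has squared norm $\mathcal O(2^{-2\nu j})$. By Lemma~\ref{divisor}, its squared seminorm is
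$$
\ll(\log A)^{2\nu}\,y_j^{-2\nu}\,\frac{\Psi(A,y_j)}A,\qquad y_j=C_02^{j+1}\log A .
$$
Summing the seminorms of the $\mathcal O(\log A)$ blocks proves the inequality.

For sharpness, consider the Banach space of periodic functions with finite norm
$$
\|\psi\|_\infty+\sup_{N\ge2}\,(\log N)^\nu\Big(\sum_{|m|>N}|\widehat\psi(m)|^2\Big)^{1/2}.
$$
An element of $\cW_V$ has squared Fourier tail at most $\min(1,V^2/N)$, so its norm is $\mathcal O((\log V)^\nu)$. Let $N_A$ be the supremum of $\cG_A^{1/2}$ on the unit ball. Theorem~\ref{dickman}(ii) with $\log V=e^{\Lambda/(2\sqrt\nu)}$ gives $N_A^2\ge e^{-(2\sqrt\nu+o(1))\Lambda}$. The continuous seminorms $N_A^{-1}(\log A)\,\cG_A^{1/2}$ are not uniformly bounded. By the Banach--Steinhaus theorem they are unbounded at some $\psi$, which we may scale into the unit ball. This $\psi$ satisfies $\cG_A(\psi)\ge N_A^2/\log^2A$ for infinitely many $A$.
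\end{proof}

\section{Conclusions and open problems}
A suitable waveform can remove the barren plateau of one-dimensional waves, but keeping the variance bounded away from zero takes total variation exponential in a power of $A$. Even then, the prime factors of a frequency determine how expensive it is to learn. Modulo $p$, the best saving is proportional to the variation, up to logarithmic factors, and is the same for every multiplier.

Our positive results concern queries and tolerance. The waveforms of Lemma~\ref{rounding} are random, and we know no efficient way to evaluate them. It is open whether a waveform computable in time polynomial in $\log A$ can achieve the superpolynomial saving of Corollary~\ref{polylog}.

Two smaller gaps remain. The two parts of Theorem~\ref{key} differ by a factor of order $\log\log A$ in the parameter of the cost, and by logarithmic factors in the budget. The variance bounds of Theorem~\ref{discrete} differ by a factor $\log^2p$.

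\end{document}
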